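\documentclass[a4paper,12pt]{article}
\usepackage[margin=0.8in]{geometry}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\newcommand{\mP}{\mathcal{P}}
\newcommand{\mJ}{\mathcal{J}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\eps}{\epsilon}

\title{A Tight Linear-Oracle Lower Bound for Well-Conditioned Polytopes with Applications to Conditional Gradient Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditional gradient algorithms converge linearly on polytopes. For an isotropic quadratic over a polytope in $\reals^n$, the algorithm of Garber and Hazan reaches error $\eps$ after $O(n\mu^2\log(1/\eps))$ linear optimization steps, where $\mu$ is a condition number of the polytope. The accompanying lower bound is $\Omega(n)$. This leaves open whether the factor $\log(1/\eps)$ is needed on well-conditioned polytopes, or can be traded for a factor polylogarithmic in $n$ and $\mu$.

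We show that it is needed. For $e^{-n/\log n}\le\eps\le n^{-C}$, every randomized algorithm requires $\Omega(n\log(1/\eps))$ linear optimization steps to minimize $\frac12\|x\|^2$, already on polytopes whose condition number is only polylogarithmic in $1/\eps$. This is optimal up to a constant factor. It follows that a bound which is independent of the accuracy must grow polynomially with $\mu$, until it becomes nearly quadratic in $n$. We obtain the same lower bound for a single call to a local linear optimization oracle with parameter $1+\eps$, whereas parameter $\sqrt n\mu$ is known to cost one step.
\end{abstract}

\section{Introduction}

Conditional gradient methods \cite{FW,Jaggi} access their feasible set only by minimizing linear functions over it. They are attractive when such a step is much cheaper than a projection, as on many polytopes from combinatorial optimization, and their cost is naturally measured by the number of these steps.

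Garber and Hazan \cite{GH} showed that on a polytope, a smooth and strongly convex function can be minimized in this model at a linear rate, wherever its minimizer lies. For the function $\frac12\|x\|^2$ and a polytope in the unit ball of $\reals^n$, their algorithm makes $O(n\mu^2\log(1/\eps))$ calls to the linear optimization oracle. The parameter $\mu$ compares the diameter of the polytope with the distances between its vertices and its facets. They also observed that $\Omega(n)$ calls are needed on the simplex, because a good solution must be a combination of $\Omega(n)$ vertices.

By Carath\'eodory's theorem, counting vertices in this way can never give more than $n+1$. It therefore says nothing about the factor $\log(1/\eps)$, that is, about the linear rate itself. There is also good reason to doubt that this factor is necessary. A well-conditioned polytope has no small features. One might expect that once it has been explored at resolution $1/\mathrm{poly}(n,\mu)$, the remaining digits of the solution come almost for free.

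The main contribution of this work is to show that this expectation is false. We construct polytopes with $\mu=\log^{O(1)}(1/\eps)$ on which every algorithm needs $\Omega(n\log(1/\eps))$ oracle calls. The algorithm may be randomized, may query arbitrary directions, and need not output a combination of the vertices it has seen. A cutting plane method matches the bound. Table \ref{table} summarizes the results.

\begin{table}[h]
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Setting & Previous & This paper\\ \hline
Error $\eps$, \ $\mu=\log^C(1/\eps)$ & $\Omega(n)$ \cite{GH} & $\Omega(n\log(1/\eps))$, tight\\ \hline
Exact solution, \ $\mu\ge\log^Cn$ & $\Omega(n)$ \cite{GH} & $\Omega(n\min\{\mu^c,\,n/\log n\})$\\ \hline
Local oracle, $\rho=1+\eps$, \ $\mu=\log^C(1/\eps)$ & -- & $\Omega(n\log(1/\eps))$\\ \hline
\end{tabular}
\caption{Lower bounds on the number of linear optimization steps for polytopes in $\reals^n$ with condition number at most $\mu$. Here $c,C>0$ are absolute constants and $e^{-n/\log n}\le\eps\le n^{-C}$.}
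\label{table}
\end{center}
\end{table}

\subsection{Related work}

\paragraph*{Linear convergence over polytopes}
Following \cite{GH}, linear rates were established for away-step, pairwise and fully corrective variants \cite{LJ,BS}. The rates of Lacoste-Julien and Jaggi \cite{LJ} depend on the pyramidal width, which Pe\~na and Rodr\'iguez \cite{PR} identified with the facial distance. Our polytopes are well conditioned in this sense too (see Section \ref{sec:prelim}). If computation between oracle calls is free, cutting plane methods need $O(n\log(1/\eps))$ calls whatever the value of $\mu$. We recall the argument in Section \ref{sec:upper}; see also \cite{Log}.

\paragraph*{Lower bounds for linear optimization oracles}
The closest earlier result is the lower bound in Section 7 of \cite{GH}, which uses the same sparsity argument as Jaggi \cite{Jaggi} and Lan \cite{Lan}. Garber \cite{Garber20} showed that Frank-Wolfe-type methods may need $\Omega(n)$ steps even when the minimizer is a vertex. Recent lower bounds cover strongly convex sets \cite{GL,Pok1}, smooth sets \cite{Pok2} and online learning \cite{WGKT}. In all of these constructions the dimension is at least proportional to the number of calls. We are concerned with the opposite regime, in which the algorithm sees far more than $n$ vertices.

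\paragraph*{Subgradient and separation oracles}
Nemirovski and Yudin \cite{NY} proved that non-smooth convex minimization requires $\Omega(n\log(1/\eps))$ subgradient queries. Braun, Guzm\'an and Pokutta \cite{BGP} obtained the same order for randomized algorithms. The hard functions there have linear pieces nested down to a scale polynomial in $\eps$. A polytope read off from such a function has features at that scale, so these examples do not distinguish $\log(1/\eps)$ from $\log\mu$. Indeed, structure does remove the dependence on $\eps$ in related problems. Jiang \cite{Jiang} finds an integral minimizer in a box of radius $R$ with $O(n\log(nR))$ separation queries. Dadush, V\'egh and Zambelli \cite{DVZ} solve linear programs exactly with a number of queries that depends only logarithmically on a condition number.

\paragraph*{Techniques}
We borrow three ideas. Tilting facets by an amount that depends linearly on other coordinates is the deformed product of Amenta and Ziegler \cite{AZ}. Forcing an algorithm to discover random vectors in a prescribed order goes back at least to Nemirovski \cite{Nem94}. Simulating an oracle by guesses at a hidden string is adapted from \cite{BGP}. The new ingredient is a way to chain many such strings through the \emph{same} coordinates while keeping every vertex far from every facet that does not contain it.

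\subsection{Paper Structure}
Section \ref{sec:prelim} fixes the model and Section \ref{sec:results} describes the results informally. Section \ref{sec:main} states the main theorem. Its proof consists of the construction in Section \ref{sec:construction} and the analysis in Section \ref{sec:analysis}. Section \ref{sec:lloo} treats local linear optimization, and Section \ref{sec:upper} gives the matching upper bound.

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $(a)_+=\max\{a,0\}$, and $\log$ for the natural logarithm. The support function of a polytope $Q$ is $h_Q(a)=\max_{p\in Q}a\cdot p$, and its polar is $Q^\circ=\{a: h_Q(a)\le1\}$. The dimension $n$ is always assumed to exceed a sufficiently large absolute constant.

\begin{definition}[\cite{GH}]
Let $\mP=\{x\in\reals^n: A_1x=b_1,\ A_2x\le b_2\}$ be a polytope, where the rows of $A_2$ are unit vectors. Let $D$ be its diameter, $\xi$ the smallest non-zero slack of an inequality at a vertex, and $\psi$ the largest spectral norm of a matrix formed by linearly independent rows of $A_2$. The condition number of $\mP$ is $\mu(\mP)=\psi D/\xi$.
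\end{definition}

Translations and scalings do not change $\mu(\mP)$. By Lemma 7 of \cite{GH}, every proper face is at distance at least $D/(\sqrt n\mu(\mP))$ from the convex hull of the remaining vertices. Hence the ratio of diameter to pyramidal width is at most $\sqrt n\mu(\mP)$ \cite{PR}. For the simplex this ratio is $\Theta(\sqrt n)$.

Throughout, $\mP$ lies in the unit ball, $f(x)=\frac12\|x\|^2$, and $x^*$ is the minimizer of $f$ over $\mP$. Every $x\in\mP$ satisfies
\begin{equation}\label{eq:sc}
f(x)-f(x^*)\ge\tfrac12\|x-x^*\|^2 .
\end{equation}

An algorithm accesses $\mP$ only through a \emph{linear optimization oracle}, which maps a vector $c$ to a vertex minimizing $c\cdot x$. It may use randomness and unlimited computation. Our lower bounds hold for the oracle that breaks ties lexicographically.

\begin{definition}
$T(n,\mu,\eps)$ is the least $t$ for which some algorithm with at most $t$ calls has the following guarantee. For every polytope $\mP$ in the unit ball of $\reals^n$ with $\mu(\mP)\le\mu$, and every linear optimization oracle for it, the algorithm returns with probability at least $1/2$ a point $x\in\mP$ with $f(x)-f(x^*)\le\eps$.
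\end{definition}

\begin{definition}[\cite{GH}]
A local linear optimization oracle (LLOO) with parameter $\rho\ge1$ receives a point $x\in\mP$, a radius $r>0$ and a vector $c$. It returns $p\in\mP$ such that $\|p-x\|\le\rho r$, and $c\cdot p\le c\cdot y$ for all $y\in\mP$ with $\|y-x\|\le r$.
\end{definition}

\section{Our Results}\label{sec:results}

\paragraph*{Approximate minimization}
There is an absolute constant $C$ such that
\[
T(n,\mu,\eps)=\Theta\big(n\log(1/\eps)\big)\qquad\text{whenever } e^{-n/\log n}\le\eps\le n^{-C}\text{ and }\mu\ge\log^C(1/\eps).
\]
In this range, polytopes with polylogarithmic condition number are as hard as arbitrary polytopes. The product $n\log(1/\eps)$ in the bound of \cite{GH} thus cannot be reduced. The only room for improvement is the factor $\mu^2$, which can be removed altogether if computation is free.

\paragraph*{Bounds independent of the accuracy}
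For $\mu\ge\log^Cn$, exact minimization requires $\Omega(n\min\{\mu^c,n/\log n\})$ calls. In particular, no algorithm terminates within $n\cdot\mathrm{polylog}(n\mu)$ calls.

\paragraph*{Local linear optimization}
Garber and Hazan construct an LLOO with $\rho=\sqrt n\mu$ from one oracle call. They introduce this relaxation because optimizing exactly over the intersection with a ball could be much harder than optimizing over $\mP$. We confirm that it is. In the range above, $\rho=1+\eps$ costs $\Omega(n\log(1/\eps))$ calls, and $\rho=1$ costs $\Omega(n^2/\log n)$ calls on polytopes with $\mu=n^{O(1)}$.

\section{A Lower Bound for Smooth and Strongly Convex Optimization over Well-Conditioned Polytopes}\label{sec:main}

\begin{theorem}\label{thm:main}
There is an absolute constant $C_1$ with the following property. For every integer $1\le L\le n/(C_1\log n)$ there is a distribution over polytopes $\mP$ in the unit ball of $\reals^n$, all satisfying
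\[
\mu(\mP)\le(L\log n)^{C_1},
\]
such that the output $\hat x\in\reals^n$ of any algorithm making at most $t<nL/40$ oracle calls satisfies
\[
\|\hat x-x^*\|\ge n^{-C_1}\exp(-C_1t/n)
\]
with probability at least $1-1/n$.
\end{theorem}

\begin{corollary}\label{cor:main}
There are absolute constants $c,C>0$ such that for all $\mu\ge\log^Cn$ and $0<\eps\le n^{-C}$,
\begin{equation}\label{eq:lb}
T(n,\mu,\eps)\ge c\,n\min\Big\{\log\frac1\eps,\ \mu^c,\ \frac n{\log n}\Big\}.
\end{equation}
\end{corollary}

\begin{proof}
Let $C=4C_1+1$ and $L=\lfloor\min\{\mu^{1/(2C_1)},n/(C_1\log n)\}\rfloor$, so that $(L\log n)^{C_1}\le\mu$. By Eq.~\eqref{eq:sc}, a successful output is within distance $\sqrt{2\eps}\le n^{-C_1}\eps^{1/4}$ of $x^*$. By Theorem \ref{thm:main}, this has probability at most $1/n$ if $t<\min\{nL/40,\ n\log(1/\eps)/(4C_1)\}$.
\end{proof}

We outline the proof of the theorem. The polytope is assembled from independent \emph{blocks}. A block is the convex hull of a base polytope and points $w_1,\dots,w_L$, and the minimizer gives these points geometrically decreasing weights. Level $l$ of a block has two secrets, a direction $\gamma_l$ and a sign vector $\sigma_l$.

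The point $w_l$ protrudes from the base in two ways. First, it protrudes in a direction determined by $\gamma_l$. This keeps the polytope well conditioned, but the direction cannot be guessed. Second, it protrudes through facets that are tilted by $\sigma_l$. A query reaches $w_l$ this way only if it cancels the tilt, and an oracle call reveals, on average, only a constant number of bits of $\sigma_l$.

The tilted facets of level $l+1$ are located at $\gamma_l$, so they cannot be examined before $w_l$ is found. The algorithm therefore pays for the $L$ tilts one after the other, although they all occupy the same coordinates. The exponentially small weights are encoded in the position of the polytope relative to the origin, and this position does not affect $\mu$.

\section{Construction of the Hard Polytopes}\label{sec:construction}

Replacing $c$ by $-c$, we assume in this section and the next that the oracle maximizes. We use the parameters
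\[
k=16\lceil3\log n\rceil,\qquad M=kL,\qquad m=16M,\qquad d=(3k+1)L+m+L,\qquad N=\Big\lfloor\frac n{20M}\Big\rfloor .
\]
There will be $N$ blocks, each of dimension $d$. If $C_1$ is large enough then $20M\le n$. Since $d+1\le20M$, we have $N(d+1)\le n$ and $NM\ge n/40$.

\subsection{A polytope with many sharp vertices}

The secret directions are drawn from a large set of vertices, each of which can be cut off at constant depth without affecting any other vertex.

\begin{lemma}\label{lem:Q}
There is a polytope $Q=-Q\subset\reals^k$ with the origin in its interior, whose vertex set $V$ consists of unit vectors, and a set $\Gamma=-\Gamma\subsetneq V$ with $|\Gamma|\ge n^6$, such that:
\begin{enumerate}
\item $\gamma\cdot v\le7/8$ for all $\gamma\in\Gamma$ and $v\in V\setminus\{\gamma\}$.
\item Every vertex $a$ of $Q^\circ$ satisfies $\|a\|\le k^2$, and $1-a\cdot v\in\{0\}\cup[2/k,2]$ for all $v\in V$.
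\end{enumerate}
\end{lemma}

\begin{proof}
We work in $[0,1]^k$ and apply the map $x\mapsto(2x-\vec1)/\sqrt k$ at the end. Let $k_0=k/16$. Let $\Gamma\subset\{0,1\}^k$ be maximal among the sets that are closed under complementation and have pairwise Hamming distances greater than $4k_0=k/4$. By maximality, the Hamming balls of radius $k/4$ around $\Gamma$ cover $\{0,1\}^k$. By Hoeffding's inequality each has at most $2^ke^{-k/8}$ points, so $|\Gamma|\ge e^{k/8}\ge n^6$.

Let $V$ consist of $\Gamma$ and all $0/1$ points at distance at least $k_0$ from $\Gamma$. The latter include every point at distance exactly $k_0$ from an element of $\Gamma$. We claim that
\begin{equation}\label{eq:Q}
Q:=\conv V=\{x\in[0,1]^k:\ \|x-\gamma\|_1\ge k_0|x(i)-\gamma(i)|\ \ \forall\gamma\in\Gamma,\ i\in[k]\}.
\end{equation}
On the cube these are affine inequalities with integer coefficients, and they hold on $V$.

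For the reverse inclusion, let $Q'$ be the set of points of the cube with $\|x-\gamma\|_1\ge k_0$ for all $\gamma\in\Gamma$. At most one of these inequalities is tight at any point. Hence a vertex of $Q'$ is a vertex of the cube or of a slice $\{x\in[0,1]^k:\|x-\gamma\|_1=k_0\}$. In both cases it is integral, so $Q'\subseteq Q$. Now let $x$ belong to the right-hand side of Eq.~\eqref{eq:Q} but not to $Q'\cup\Gamma$. Then $0<\|x-\gamma\|_1<k_0$ for some $\gamma\in\Gamma$. The point $x'=\gamma+k_0(x-\gamma)/\|x-\gamma\|_1$ lies in the cube by the inequalities in Eq.~\eqref{eq:Q}, and hence lies in $Q'$. Since $x$ is between $\gamma$ and $x'$, the claim follows.

After the change of coordinates, two vertices at Hamming distance at least $k_0$ have inner product at most $1-2k_0/k=7/8$. This is item 1. Each inequality in Eq.~\eqref{eq:Q}, including those of the cube, has integer slacks on $V$, a gradient of norm at most $k$, and a slack in $[1/2,k/2]$ at the center. Dividing it by its slack at the center, and using $Q=-Q$, gives item 2.
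\end{proof}

For $a\in\reals^k$, let $\alpha(a)\in V$ be a maximizer of $a\cdot v$, chosen by a fixed rule. The next lemma says that cutting off $\gamma$ at depth $\Delta$ changes the maximum linearly in $\Delta$.

\begin{lemma}\label{lem:cut}
For $\gamma\in\Gamma$ and $a\in\reals^k$ there is a number $\lambda=\lambda(a,\gamma)\ge0$ such that
\[
a\cdot p\le h_Q(a)-\lambda(1-\gamma\cdot p)\qquad\forall p\in Q.
\]
For every $\Delta\in[\frac1{64},\frac1{16}]$ there is a point $p=p(a,\gamma,\Delta)\in Q$ with $\gamma\cdot p\le1-\Delta$ and $a\cdot p=h_Q(a)-\lambda\Delta$. If $\alpha(a)\ne\gamma$, then $\lambda=0$ and $p=\alpha(a)$. Otherwise $\gamma\cdot p=1-\Delta$, and $p$ is a convex combination of two vertices with weights at least $1/128$.
\end{lemma}

\begin{proof}
The case $\alpha(a)\ne\gamma$ follows from item 1 of Lemma \ref{lem:Q}. Otherwise let $\lambda$ be the minimum of $a\cdot(\gamma-v)/(1-\gamma\cdot v)$ over $v\in V\setminus\{\gamma\}$. The inequality then holds at every vertex, and hence on $Q$. For a minimizing $v$, take $p=\gamma+\frac{\Delta}{1-\gamma\cdot v}(v-\gamma)$. The fraction lies in $[\frac1{128},\frac12]$.
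\end{proof}

\subsection{Construction of a single block}

A point $x\in\reals^d$ has components $p_l,s_l,q_l\in\reals^k$ and $u_l\in\reals$ for each level $l\in[L]$, and one shared component $z\in\reals^{m+L}$. Let $B_0$ be the product polytope given by
\[
p_l\in Q,\qquad s_l\in Q^\circ,\qquad 0\le u_l\le1,\quad q_l\in u_lQ\qquad(l\in[L]),\qquad\quad\|z\|_1\le1 .
\]

Fix $\gamma_0\in\Gamma$ once and for all. The \emph{secrets} of the block are $\gamma_1,\dots,\gamma_L\in\Gamma$ and $\sigma_1,\dots,\sigma_L\in\{\pm1\}^m$, all independent and uniform. Let $\Sigma=(\sigma_i\cdot\sigma_j)_{i,j\in[L]}$ be the Gram matrix of the sign vectors, and let $g_l=(\sigma_l,e_l)\in\reals^{m+L}$. For $l\in[L]$ and $v\in V$ define
\[
G_{l,v}(x)=64(1-\gamma_{l-1}\cdot p_l)-2-v\cdot s_l-g_l\cdot z,\qquad\quad K_l(x)=15u_l-16\,\gamma_l\cdot q_l .
\]
We also write
\[
G_l(x)=\min_{v\in V}G_{l,v}(x)=64(1-\gamma_{l-1}\cdot p_l)-2-h_Q(s_l)-g_l\cdot z .
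\]
The base of the block is
\[
B=\{x\in B_0:\ G_l(x)\ge0,\ K_l(x)\ge0\ \ \forall l\in[L]\}.
\]

We next define points $w_1,\dots,w_{L+1}\in B_0$. Let $\kappa=1/(2m(L+1))$. The shared component of $w_j$ is $z_j=\kappa(-\sigma_j,\Sigma e_j)$ for $j\le L$, and $z_{L+1}=0$. Thus
\begin{equation}\label{eq:z}
\|z_j\|_1\le\tfrac12\qquad\text{and}\qquad g_l\cdot z_j=0\qquad\text{for all } j,l .
\end{equation}
The components of $w_j$ at level $l$, and the resulting values of the constraints, are as follows.
\begin{equation}\label{eq:table}
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|cccc|cc}
 & p_l & s_l & q_l & u_l & G_{l,v}(w_j) & K_l(w_j)\\ \hline
j<l-1 & 0 & 0 & 0 & 0 & 62 & 0\\
j=l-1 & -\frac12\gamma_{l-1} & 0 & 0 & 0 & 94 & 0\\
j=l & \frac{249}{256}\gamma_{l-1} & -\frac14\gamma_l & \gamma_l & 1 & -\frac14(1-v\cdot\gamma_l) & -1\\
j>l & \frac{246}{256}\gamma_{l-1} & \frac12\gamma_l & 0 & 0 & \frac12(1-v\cdot\gamma_l) & 0
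\end{array}
\end{equation}
In particular $w_{L+1}\in B$. The block is
\[
P=\conv(B\cup\{w_1,\dots,w_L\}).
\]

We also need versions of the block that omit the later secrets. For $j\in[L+1]$, let $B^j$ be the set of $x\in B_0$ with $G_l(x)\ge0$ for all levels $l\le j$ and $K_l(x)\ge0$ for all levels $l<j$. Let
\[
P^j=\conv(B^j\cup\{w_1,\dots,w_{j-1}\}).
\]
Then $B^{L+1}=B$ and $P^{L+1}=P$. For $j\le L$, the polytope $P^j$ is determined by $\gamma_1,\dots,\gamma_{j-1}$, by $\sigma_1,\dots,\sigma_j$, and by $\Sigma$.

The following lemma solves the linear optimization problem over $B^j$. Let $c\in\reals^d$ have components $c^p_l,c^s_l,c^q_l,c^u_l,c^z$. Given $j$, set
\begin{equation}\label{eq:nu}
\nu_l=\tfrac1{64}\lambda(c^p_l,\gamma_{l-1})\ \ (l\le j),\qquad
\nu'_l=\tfrac1{16}\lambda(c^q_l,\gamma_l)\ \ (l<j),\qquad
\zeta=c^z-\sum_l\nu_lg_l ,
\end{equation}
where the remaining $\nu_l$ and $\nu'_l$ are zero.

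\begin{lemma}\label{lem:support}
There is a number $U$, independent of the sign vectors, such that
\begin{equation}\label{eq:support}
c\cdot x\le U+\zeta\cdot z-\sum_{l=1}^L\big(\nu_lG_l(x)+\nu'_lK_l(x)\big)\qquad\forall x\in B_0 .
\end{equation}
For every $z\in\{\pm e_1,\dots,\pm e_{m+L}\}$ there is a point $x^j(c,z)\in B^j$ with $c\cdot x^j(c,z)=U+\zeta\cdot z$, which depends on each $\sigma_l$ only through the number $g_l\cdot z$. Consequently $h_{B^j}(c)=U+\|\zeta\|_\infty$.
\end{lemma}

\begin{proof}
Let $x\in B_0$. We have $c^s_l\cdot s_l\le h_{Q^\circ}(c^s_l)h_Q(s_l)$ and $0\le h_Q(s_l)\le1$. Together with Lemma \ref{lem:cut}, this gives
\begin{align*}
c^p_l\cdot p_l+c^s_l\cdot s_l
&\le h_Q(c^p_l)-\nu_l\big(G_l(x)+2+h_Q(s_l)+g_l\cdot z\big)+c^s_l\cdot s_l\\
&\le\Big[h_Q(c^p_l)-2\nu_l+\big(h_{Q^\circ}(c^s_l)-\nu_l\big)_+\Big]-\nu_l\,g_l\cdot z-\nu_lG_l(x).
\end{align*}
Since $16(u_l-\gamma_l\cdot q_l)=K_l(x)+u_l$, we similarly get
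\begin{align*}
c^q_l\cdot q_l+c^u_lu_l
&\le u_l\big(h_Q(c^q_l)+c^u_l\big)-\nu'_l\big(K_l(x)+u_l\big)\\
&\le\Big[\big(h_Q(c^q_l)+c^u_l-\nu'_l\big)_+\Big]-\nu'_lK_l(x).
\end{align*}
Summing over $l$ and adding $c^z\cdot z$ proves Eq.~\eqref{eq:support}, with $U$ the sum of all the square brackets.

The point $x^j(c,z)$ has shared component $z$. Its components at level $l$ are the following.
\begin{itemize}
\item If $h_{Q^\circ}(c^s_l)>\nu_l$, then $s_l$ is a vertex of $Q^\circ$ maximizing $c^s_l\cdot s$, chosen by a fixed rule. Otherwise $s_l=0$.
\item $p_l=p(c^p_l,\gamma_{l-1},\Delta)$ with $\Delta=(2+h_Q(s_l)+g_l\cdot z)/64\in[\frac1{64},\frac1{16}]$. For $l>j$ we use $\alpha(c^p_l)$ instead.
\item If $h_Q(c^q_l)+c^u_l\le\nu'_l$, then $q_l=0$ and $u_l=0$. Otherwise $u_l=1$ and $q_l=p(c^q_l,\gamma_l,\frac1{16})$, where for $l\ge j$ we use $\alpha(c^q_l)$ instead.
\end{itemize}
By Lemma \ref{lem:cut}, this point lies in $B^j$ and has value $U+\zeta\cdot z$. Finally, on $B^j$ the right-hand side of Eq.~\eqref{eq:support} is at most $U+\|\zeta\|_\infty$, and the best choice of $z$ attains this value.
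\end{proof}

\subsection{Joining the blocks and placing the minimizer}

Let $\tau=10^{-5}$ and $\theta=\tau/(1+\tau)$. Define weights $\omega_j=(1-\theta)\theta^{j-1}$ for $j\le L$, and $\omega_{L+1}=\theta^L$. They sum to one, and $\sum_{i>j}\omega_i=\tau\omega_j$ for $j\le L$. Let
\[
\bar x=\sum_{j=1}^{L+1}\omega_jw_j\in P .
\]
We want $\bar x$ to minimize a quadratic that does not give away the secrets. The next lemma provides the optimality certificate.

\begin{lemma}\label{lem:cert}
There is a positive definite matrix $H$, independent of the secrets, with $\|H\|,\|H^{-1}\|\le M^{O(1)}$, for which the following holds. For every choice of the secrets there is an affine function $\Phi$ that is non-negative on $P$ and vanishes at $\bar x$. The quantities $\Phi(0)$, $\ y:=H\bar x-\nabla\Phi$ and $\bar x\cdot H\bar x$ depend on the secrets only through $\Sigma$.
\end{lemma}

\begin{proof}
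For $j\in[L]$ let $\pi_j=\sum_{l=j+1}^L\omega_lG_{l,\gamma_l}(w_j)$. By Eq.~\eqref{eq:table}, $\pi_j$ is independent of the secrets and $0\le\pi_j\le94\tau\omega_j$. Define
\[
\Phi=\sum_{l=1}^L\big(\omega_lG_{l,\gamma_l}+\pi_lK_l\big).
\]
This function is non-negative on $B$. Since $G_{l,\gamma_l}(w_j)=0$ for $j\ge l$, it vanishes at $w_1,\dots,w_{L+1}$. Hence $\Phi\ge0$ on $P$ and $\Phi(\bar x)=0$. Also $\Phi(0)=62\sum_{l\le L}\omega_l$.

Let $\beta=\frac1{2\theta}-\frac{249}{256}-\frac{246}{256}\tau>0$, and let $a_l=\frac18-16\pi_l/\omega_l\in[\frac1{16},\frac18]$. Define the symmetric matrix $H$ by
\[
x\cdot Hx=\sum_{l=1}^L\left(\frac{64}\beta\|p_l\|^2+\frac{\|s_l+q_l/8\|^2}{1/8-\tau/2}+a_l\|q_l\|^2+u_l^2\right)+\frac1\kappa\|z\|^2 .
\]
Apart from $1/\kappa=M^{O(1)}$, its eigenvalues lie between two positive absolute constants. From Eq.~\eqref{eq:table} we compute:
\[
\renewcommand{\arraystretch}{1.4}
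\begin{array}{c|ccc}
\text{component} & \bar x & H\bar x & \nabla\Phi\\ \hline
p_l\ (l\ge2) & -\beta\omega_l\gamma_{l-1} & -64\omega_l\gamma_{l-1} & -64\omega_l\gamma_{l-1}\\
s_l & (-\frac14+\frac\tau2)\omega_l\gamma_l & -\omega_l\gamma_l & -\omega_l\gamma_l\\
q_l & \omega_l\gamma_l & (a_l-\frac18)\omega_l\gamma_l & -16\pi_l\gamma_l\\
\text{first $m$ entries of $z$} & -\kappa\sum_l\omega_l\sigma_l & -\sum_l\omega_l\sigma_l & -\sum_l\omega_l\sigma_l
\end{array}
\]
Thus $y$ vanishes in all these components. Its $p_1$-component is a fixed multiple of $\gamma_0$, its $u_l$-components are fixed numbers, and the last $L$ entries of its shared component are functions of $\Sigma$.

Finally, the vectors $p_l$, $s_l+q_l/8$ and $q_l$ of $\bar x$ are fixed multiples of unit vectors, and $\|\sum_j\omega_jz_j\|$ is a function of $\Sigma$. This proves the claim about $\bar x\cdot H\bar x$.
\end{proof}

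Now take $N$ independent blocks $P_1,\dots,P_N$, and index their data by $b\in[N]$. Write a point of $\reals^{N(d+1)}$ as $X=(\eta_b,x_b)_{b\in[N]}$. Embed $P_b$ by setting $\eta_b=1$ and $x_b\in P_b$, with all other components zero. Let $\mJ$ be the convex hull of the embedded blocks, which is called their \emph{join}. Consider the function
\[
F(X)=\sum_{b=1}^N\left(\frac12\eta_b^2+\frac12x_b\cdot Hx_b-\frac{(1-\Phi_b(0))\eta_b+y_b\cdot x_b}N\right)
\]
and the point $\bar X=\frac1N(1,\bar x_b)_{b\in[N]}\in\mJ$. We have $\nabla F(\bar X)=\frac1N(\Phi_b(0),\nabla\Phi_b)_{b\in[N]}$. The inner product of this gradient with an embedded point $x\in P_b$ is $\Phi_b(x)/N\ge0$, and its inner product with $\bar X$ is zero. Hence $\bar X$ minimizes $F$ over $\mJ$.

Let $W$ be the positive definite square root of the Hessian of $F$. It is block diagonal and independent of the secrets, and $\|W\|,\|W^{-1}\|\le M^{O(1)}$. Up to an additive constant, $F(X)=\frac12\|WX-Y\|^2$, where $Y$ is determined by the Gram matrices $\Sigma_1,\dots,\Sigma_N$. For a suitable absolute constant $C_0$, the polytope
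\begin{equation}\label{eq:P}
\mP=n^{-C_0}(W\mJ-Y)
\end{equation}
lies in the unit ball for every choice of the secrets. We pad it with zero coordinates to dimension $n$. This is the polytope of Theorem \ref{thm:main}, and its minimizer is $x^*=n^{-C_0}(W\bar X-Y)$.

\subsection{Bounding the condition number}

In general, adding $L$ points to a polytope can create facets whose coefficients are $L\times L$ determinants, and hence exponentially small slacks. We show that here only $2\times2$ determinants occur.

Let $\mL$ consist of the constant function $1$, the functions $G_{l,v}$, and the functions
\[
1-a\cdot p_l,\qquad 1-v\cdot s_l,\qquad u_l-a\cdot q_l,\qquad 1-u_l,\qquad 1-\chi\cdot z ,
\]
where $a$ ranges over the vertices of $Q^\circ$, $v$ over $V$, and $\chi$ over $\{\pm1\}^{m+L}$. Then $B$ is the set on which all $\ell\in\mL$ and all $K_l$ are non-negative. The only members of $\mL$ that can be negative at $w_j$ are the functions $G_{j,v}$. So Eq.~\eqref{eq:table} shows that for $\ell\in\mL$ and distinct $i,j\in[L]$,
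\begin{equation}\label{eq:sep}
\ell(w_j)<0\quad\Longrightarrow\quad\ell(w_i)\ge2|\ell(w_j)| .
\end{equation}

Let $\mS$ consist of the functions $\ell\in\mL$ that are non-negative at $w_1,\dots,w_L$, together with all functions
\begin{equation}\label{eq:pair}
S=\ell'(w_j)\,\ell+|\ell(w_j)|\,\ell',\qquad\text{where }\ell,\ell'\in\mL,\ j\in[L],\ \ \ell(w_j)<0<\ell'(w_j).
\end{equation}
Such a function vanishes at $w_j$. For $i\ne j$, Eq.~\eqref{eq:sep} gives $\ell(w_i)\ge2|\ell(w_j)|$ and $\ell'(w_i)\ge-\frac12\ell'(w_j)$, so that
\begin{equation}\label{eq:pairslack}
S(w_i)\ge\tfrac32\,\ell'(w_j)\,|\ell(w_j)| .
\end{equation}

\begin{lemma}\label{lem:facets}
The block $P$ is the set on which all the functions
\[
\varphi_{S,I}=S+\sum_{i\in I}S(w_i)K_i,\qquad S\in\mS,\ I\subseteq[L],
\]
are non-negative.
\end{lemma}

\begin{proof}
Each $S\in\mS$ is non-negative on $B$ and at $w_1,\dots,w_L$. Hence $\varphi_{S,I}\ge0$ on $B$. Its value at $w_j$ is $0$ if $j\in I$, and $S(w_j)$ otherwise. So $\varphi_{S,I}\ge0$ on $P$.

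Conversely, let $\varphi$ be affine and non-negative on $P$. We show that it is a non-negative combination of the functions $\varphi_{S,I}$. By Farkas' lemma applied to $B$,
\[
\varphi=S_\lambda+\sum_{i=1}^L\delta_iK_i,\qquad\text{where } S_\lambda=\sum_{\ell\in\mL}\lambda_\ell\,\ell\ \text{ and }\ \lambda,\delta\ge0 .
\]
The condition $\varphi(w_i)\ge0$ reads $\delta_i\le S_\lambda(w_i)$. Thus $\delta$ lies in a box, and $\varphi$ is a convex combination of the functions $S_\lambda+\sum_{i\in I}S_\lambda(w_i)K_i$, $I\subseteq[L]$. These are linear in $\lambda$. It therefore suffices to show that $S_\lambda$ is a positive multiple of a member of $\mS$ whenever $\lambda$ spans an extreme ray of the pointed cone
\[
\{\lambda\ge0:\ S_\lambda(w_j)\ge0\ \ \forall j\in[L]\}.
\]

Let $E$ be the support of such a $\lambda$. The tight constraints $S_\lambda(w_j)=0$, restricted to the coordinates in $E$, have rank $|E|-1$. If this rank is zero, then $E=\{\ell\}$ and $\ell$ is non-negative at every $w_j$.

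Otherwise some tight constraint $j$ is not identically zero on $E$, and so $\ell(w_j)<0$ for some $\ell\in E$. Let $i\ne j$. By Eq.~\eqref{eq:sep}, we have $\ell'(w_i)+\ell'(w_j)\ge0$ for all $\ell'\in\mL$, with strict inequality for $\ell'=\ell$. Hence $S_\lambda(w_i)=S_\lambda(w_i)+S_\lambda(w_j)>0$. So $j$ is the only tight constraint and $|E|=2$. It follows that $S_\lambda$ is a positive multiple of a function in Eq.~\eqref{eq:pair}.
\end{proof}

\begin{lemma}\label{lem:mu}
For every choice of the secrets, $\mu(\mP)\le M^{O(1)}=(L\log n)^{O(1)}$.
\end{lemma}

\begin{proof}
Let $\xi_0=1/(64k)$. We first check that every non-zero value of a function in $\mL$, at a vertex of $B$ or at a point $w_j$, has absolute value at least $\xi_0$. At $w_j$ this follows from Lemma \ref{lem:Q} and Eq.~\eqref{eq:z}, \eqref{eq:table}.

Every vertex of $B$ is the unique maximizer of some linear function, so it is one of the points $x^{L+1}(c,z)$ of Lemma \ref{lem:support}. At such a point, $p_l$ is a vertex of $Q$ or a combination of two vertices with weights at least $1/128$. The same holds for $q_l$ when $u_l=1$, and otherwise $(q_l,u_l)=0$. The component $s_l$ is zero or a vertex of $Q^\circ$, and $z=\pm e_i$. Lemma \ref{lem:Q} now gives the claim for the functions defining $B_0$. Furthermore,
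\[
G_{l,v}=G_l+\big(h_Q(s_l)-v\cdot s_l\big),
\]
where the first term is zero or at least $64/8-4=4$, and the second is zero or at least $2/k$. We also note that $K_l$ is zero or at least $1$ at this point.

Every vertex of $P$ is a vertex of $B$ or one of the $w_j$. At a vertex of $B$, all terms in the definition of $\varphi_{S,I}$ and in Eq.~\eqref{eq:pair} are non-negative. At $w_j$, the value of $\varphi_{S,I}$ is $0$ or $S(w_j)$. Using Eq.~\eqref{eq:pairslack}, we conclude that every non-zero value of $\varphi_{S,I}$ at a vertex of $P$ is at least $\xi_0^2$. The coefficients of $\varphi_{S,I}$ are bounded by $M^{O(1)}$.

By Lemma \ref{lem:facets}, the join is described by the equation $\sum_b\eta_b=1$ and the inequalities
\[
\varphi(0)\,\eta_b+\nabla\varphi\cdot x_b\ge0 ,
\]
where $\varphi$ ranges over the non-zero functions $\varphi_{S,I}$ of block $b$. The choice $\varphi=1$ gives $\eta_b\ge0$. A vertex of another block satisfies these inequalities with equality.

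Now apply $W$ and normalize the rows. Each row is still supported on a single block, and $\xi\ge M^{-O(1)}$. Every vertex of $W\mJ$ has norm $M^{O(1)}$, so $D\le M^{O(1)}$. A set of linearly independent rows forms a block diagonal matrix with at most $d+1$ unit rows in each block, so $\psi\le\sqrt{d+1}$. The translation, scaling and padding in Eq.~\eqref{eq:P} do not change $\mu$.
\end{proof}

\section{Analysis of an Arbitrary Algorithm}\label{sec:analysis}

We prove Theorem \ref{thm:main} even for algorithms that are given $\Sigma_1,\dots,\Sigma_N$ in advance. Such an algorithm knows the affine map in Eq.~\eqref{eq:P}, so we may regard it as querying $\mJ$ and estimating $\bar X$. We fix its random bits.

We may also assume that there are no ties. As the secrets and the indices $j_b\in[L+1]$ vary, there are only finitely many joins of $P_1^{j_1},\dots,P_N^{j_N}$. Each query can therefore be replaced by a small lexicographic perturbation, depending on the query alone, whose unique maximizer on each of these joins is the lexicographic answer to the original query.

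\subsection{Queries that do not see the later levels}

Consider one block and a vector $c\in\reals^d$. For $l\in[L]$, say that $c$ \emph{hits} $\gamma_l$ if $\alpha(c^q_l)=\gamma_l$, or if $l<L$ and $\alpha(c^p_{l+1})=\gamma_l$. For $j\in[L]$, say that $c$ \emph{cancels} $\sigma_j$ if $\|\zeta\|_\infty<\nu_j$, where $\zeta$ and $\nu_j$ are defined by Eq.~\eqref{eq:nu} for this $j$.

\begin{lemma}\label{lem:hide}
Let $j\le L$. If $c$ hits none of $\gamma_j,\dots,\gamma_L$ and does not cancel $\sigma_j$, then $c\cdot x$ has a common maximizer over $P^j$ and $P$.
\end{lemma}

\begin{proof}
Since $c$ hits none of $\gamma_j,\dots,\gamma_L$, Lemma \ref{lem:cut} shows that $x^j(c,z)=x^{L+1}(c,z)\in B$ for every $z$. As $B\subseteq B^j$, these two polytopes have a common maximizer, of value $U+\|\zeta\|_\infty$.

Let $i\ge j$ and apply Eq.~\eqref{eq:support} to $w_i$. By Eq.~\eqref{eq:table}, we have $G_l(w_i)=K_l(w_i)=0$ for $l<j$, and $G_j(w_i)\ge-\frac12$. All other multipliers are zero. With Eq.~\eqref{eq:z} we obtain
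\[
c\cdot w_i\le U+\tfrac12\|\zeta\|_\infty+\tfrac12\nu_j\le U+\|\zeta\|_\infty .
\]
So none of $w_j,\dots,w_L$ improves on the base. The remaining points $w_1,\dots,w_{j-1}$ belong to both $P^j$ and $P$.
\end{proof}

\subsection{A simulated run}

We run the algorithm for at most $t$ calls against a simulated oracle. If $t_b$ of the answers given so far lie in block $b$, we say that this block is in \emph{epoch}
\[
j_b=\min\{L+1,\ 1+\lfloor t_b/M\rfloor\}.
\]
The simulated oracle answers the next query with its maximizer over the join of $P_1^{j_1},\dots,P_N^{j_N}$. A query is said to hit or cancel a secret of block $b$ if its $x_b$-component does so. The next lemma shows that one epoch is too short to learn a sign vector.

\begin{lemma}\label{lem:cancel}
Fix a block $b$ and $j\le L$. In the simulated run, the probability that a query made while block $b$ is in epoch $j$ cancels the vector $\sigma_j$ of this block is at most $t/n^6$.
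\end{lemma}

\begin{proof}
Fix all secrets other than $\sigma_j$. Partition the $2^m$ values of $\sigma_j$ according to the resulting Gram matrix. There are at most $(m+1)^L\le2^{kL}=2^{m/16}$ classes. Fix one of them. The run up to the beginning of epoch $j$ is the same for all its members, and so are $w_1,\dots,w_{j-1}$.

We show how to compute the answers during this epoch by asking yes/no questions about $\sigma_j$. Let $(c_0,c)$ be the component of a query in block $b$. We know the best value $\Lambda$ of the query over the other blocks and the points $w_1,\dots,w_{j-1}$ of block $b$, with $\Lambda=-\infty$ if there are none. By Lemma \ref{lem:support}, the remaining candidates for the answer are the points $x^j(c,z)$, $z=\pm e_i$. Their values are
\[
c_0+U+\zeta^0\cdot z-\nu_j\,g_j\cdot z,\qquad\text{where }\zeta^0=c^z-\sum_{l<j}\nu_lg_l .
\]
Everything here is known except possibly $g_j\cdot z$. That number is unknown only when $i\le m$ and $\sigma_j(i)$ has not yet been determined. In that case we assign the candidate the optimistic value corresponding to $g_j\cdot z=-1$. All other candidates are assigned their true values.

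We repeatedly take the candidate with the largest assigned value, breaking ties by a fixed rule, and proceed as follows.
\begin{enumerate}
\item If its assigned value is below $\Lambda$, the answer is the known point of value $\Lambda$.
\item Otherwise, if $g_j\cdot z$ is known, the answer is $x^j(c,z)$.
\item Otherwise we ask whether $g_j\cdot z=-1$. If the reply is yes, the answer is $x^j(c,z)$. If it is no, we update the assigned values and continue.
\end{enumerate}
The point returned is a maximizer, and so by uniqueness it is the answer of the simulated oracle. Lemma \ref{lem:support} shows that it can be computed from the information at hand.

Each question determines a new entry of $\sigma_j$, so at most $m$ questions are asked during the epoch. Each positive reply produces an answer in block $b$, so there are at most $M$ of them. Pad the sequence of replies to length $m$ with negative ones. The number of possible sequences is at most
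\[
\sum_{i\le M}\binom mi\le\Big(\frac{em}M\Big)^M=(16e)^{m/16}\le2^{m/2}.
\]

A sequence determines all the queries of the epoch, of which there are at most $t$. A given query cancels at most one value of $\sigma_j$, because $|\zeta^0(i)-\nu_j\sigma_j(i)|<\nu_j$ forces $\sigma_j(i)$ to be the sign of $\zeta^0(i)$. Thus at most $t\,2^{m/2}$ members of the class are cancelled. Summing over the classes, the probability is at most $t\,2^{m/16+m/2-m}=t\,2^{-7kL}\le t/n^6$.
\end{proof}

We can now prove Theorem \ref{thm:main}.

\begin{proof}
The bound on $\mu(\mP)$ is Lemma \ref{lem:mu}. Let $t<nL/40$ and consider the simulated run.

Fix a block $b$ and a level $j$, and fix all secrets except the direction $\gamma_j$ of this block. The queries made while the block is in epochs $1,\dots,j$ do not depend on $\gamma_j$, and each hits at most two of its possible values. So the probability that one of them hits $\gamma_j$ is at most $2t/n^6$.

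Add the bound of Lemma \ref{lem:cancel}, and sum over the $NL\le n$ pairs $(b,j)$. Since $t\le n^2$, with probability at least $1-3/n^3$ every query satisfies the hypothesis of Lemma \ref{lem:hide}, with $j=j_b$, in every block with $j_b\le L$. In that event each simulated answer is also the maximizer over $\mJ$. By induction on the queries, the simulated run then coincides with the true run.

Now let $j=\lfloor40t/n\rfloor+1\le L$. Since $t<nj/40\le NMj$, some block receives fewer than $Mj$ answers, and so ends the simulated run in an epoch at most $j$. In any block, the $q_j$-component of $\bar X$ is $\omega_j\gamma_j/N$. By Lemma \ref{lem:Q}, distinct elements of $\Gamma$ are at distance at least $1/2$. Hence a given output is at distance less than $\omega_j/(4N)$ from this component for at most one value of $\gamma_j$.

For a fixed block, whether it ends in an epoch at most $j$ does not depend on its direction $\gamma_j$. When it does end there, the output does not depend on $\gamma_j$ either. A union bound over the blocks shows that the output $\hat X$ of the simulated run satisfies
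\[
\|\hat X-\bar X\|\ge\frac{\omega_j}{4N}\ge\frac{\theta^{40t/n}}{8n}
\]
with probability at least $1-N/n^6$. The same therefore holds in the true run with probability at least $1-3/n^3-N/n^6\ge1-1/n$. The map in Eq.~\eqref{eq:P} shrinks distances by a factor of at most $n^{O(1)}$, and $\theta$ is an absolute constant. The theorem follows.
\end{proof}

\section{Local Linear Optimization}\label{sec:lloo}

The LLOO of \cite{GH} receives its center as a convex combination of vertices. Our lower bound holds even when this information is supplied.

\begin{theorem}\label{thm:lloo}
There are absolute constants $c,C>0$ such that the following holds for $\mu\ge\log^Cn$ and $0<\eps\le n^{-C}$. Suppose that an algorithm implements an LLOO with parameter $\rho\le1+\eps$, with success probability at least $1/2$, on every polytope in $\reals^n$ with condition number at most $\mu$. Then its worst-case number of oracle calls in a single invocation is at least the right-hand side of Eq.~\eqref{eq:lb}. This holds even if the center is given as the midpoint of two vertices.
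\end{theorem}

\begin{proof}
We use the polytope in Eq.~\eqref{eq:P}, with $L$ as in Corollary \ref{cor:main}. Fix $v\in V\setminus\Gamma$ and a vertex $a$ of $Q^\circ$. Let $x^+\in\reals^d$ have $p_l=v$, $s_l=a$, $q_l=0$ and $u_l=0$ for all $l$, and $z=e_1$. The points $\pm x^+$ are vertices of $B_0$, and by item 1 of Lemma \ref{lem:Q} they lie in $B$ for every choice of the secrets. Since $B\subseteq P\subseteq B_0$, they are vertices of $P$.

Embed these two points in the first block, and let $x_0$ be the midpoint of the corresponding vertices of $\mP$. These vertices are determined by the Gram matrices. By Lemma \ref{lem:cert}, so is the radius $r=\|x_0-x^*\|\le2$, because
\[
n^{2C_0}r^2=\Big(1-\frac1N\Big)^2+\frac{N-1}{N^2}+\frac1{N^2}\sum_{b=1}^N\bar x_b\cdot H\bar x_b .
\]

An algorithm that knows the Gram matrices can therefore invoke the LLOO with center $x_0$, radius $r$ and objective $x_0$. A valid output $p\in\mP$ satisfies $x_0\cdot p\le x_0\cdot x^*$, and hence
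\[
f(p)-f(x^*)=x_0\cdot(p-x^*)+\tfrac12\big(\|p-x_0\|^2-r^2\big)\le\tfrac12(\rho^2-1)r^2\le6\eps .
\]
Section \ref{sec:analysis} allows the algorithm to know the Gram matrices. The proof of Corollary \ref{cor:main} thus applies with $6\eps$ in place of $\eps$, which only changes the constants.
\end{proof}

\section{Upper bound}\label{sec:upper}

We finish by checking that Corollary \ref{cor:main} is tight whenever $\log(1/\eps)$ is the smallest term in Eq.~\eqref{eq:lb}. The argument is standard. It uses the following guarantee for the center of gravity method \cite[Theorem 2.1]{Bubeck}. Suppose that a concave function on a convex body in $\reals^n$ takes values in an interval of length $2$. Then after $t$ supergradient queries, the best queried value is within $2(1-1/e)^{t/n}$ of the maximum.

For a polytope $\mP$ in the unit ball, define on the unit ball the concave function
\[
\phi_\mP(c)=\min_{x\in\mP}c\cdot x-\tfrac12\|c\|^2\in[-\tfrac32,\tfrac12].
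\]
By the minimax theorem, its maximum is $\min_\mP f$. An oracle answer $v$ to the query $c$ gives the value $\phi_\mP(c)$ and the supergradient $v-c$.

Run the method for $t$ steps, with queries $c_1,\dots,c_t$, and let $\mP'\subseteq\mP$ be the convex hull of the answers. The same values and supergradients are valid for $\phi_{\mP'}$, so the guarantee applies to that function as well. Hence
\[
\min_{\mP'}f=\max_{\|c\|\le1}\phi_{\mP'}(c)\le\max_{i\le t}\phi_\mP(c_i)+2(1-1/e)^{t/n}\le f(x^*)+2(1-1/e)^{t/n}.
\]
Returning the minimizer of $f$ over $\mP'$ shows that $T(n,\mu,\eps)=O(n\log(1/\eps))$ for every $\mu$ and every $\eps\le1/2$. Together with Corollary \ref{cor:main}, and after enlarging $C$ so that $C\ge1/c$, this proves that $T(n,\mu,\eps)=\Theta(n\log(1/\eps))$ in the range stated in Section \ref{sec:results}.

Two cases remain open. Our construction needs $\mu\ge\log^Cn$, so it does not cover bounded $\mu$. We also do not know whether the term $\mu^c$ in Eq.~\eqref{eq:lb} has a matching upper bound, that is, whether $n\cdot\mathrm{poly}(\mu,\log n)$ calls always suffice for exact minimization.

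\end{document}
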